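\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,enumerate}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\F}{\mathscr F}
\newcommand{\M}{\mathscr M}
\newcommand{\Risk}{\mathscr R}
\newcommand{\I}{\mathscr I}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\mathbf 1_{#1}}

\begin{document}
\title[Removing the Selection Bias of Superhedging]
{Removing the Selection Bias of Superhedging: Near Minimax Prices of Smooth
Derivatives under I.I.D. Errors of Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{G12, C14.}
\keywords{Superhedging, selection bias, convex regression, irregular errors, adaptive estimation.}

\begin{abstract}
Option quotes on a regular grid are modelled as an arbitrage free CALL function
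plus i.i.d.\ errors of unknown law. For bounded payoffs whose second derivative is
bounded and supported inside the range of strikes, we construct confidence intervals
for the price which are valid under every error law. Up to logarithmic factors, their
midpoint is as accurate as the best estimator that knows the law, whenever the law is
log-concave or has a monotone density. It is also minimax, up to such factors, over
every class of non negative errors defined by a lower bound on the distribution
function. With uniform errors the rate is $n^{-5/6}$, while superhedging can have a
bias of order $n^{-2/3}$. If the errors are symmetric, the payoff need not be bounded.
\end{abstract}

\maketitle

\section{Introduction}

Since Breeden and Litzenberger \cite{BL}, the prices of CALL options have been used
to value other claims on the same underlying. The argument needs a convex and
decreasing CALL function, and quotes seldom provide one. A\"it-Sahalia and Duarte
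\cite{AD} restore the correct shape by least squares. Cassese \cite{C} proposed a
financial alternative: replace each quote by the cost of its cheapest superhedge, and
then value smooth payoffs. The resulting estimate depends only on the
\emph{efficient} quotes, those which no portfolio of other options undercuts.

A quote is efficient largely because its error is low. Cassese recognizes here a
selection effect in the sense of Heckman \cite{H}, and gives conditions for
consistency. These are hypotheses on the outcome of the selection, and they yield no
rate. Three questions remain. How much is lost by selection? Can the loss be repaired
without a model for the errors? And how accurately can a derivative be priced from
noisy quotes by any method at all?

We answer them in the model of \cite{C}, with i.i.d.\ errors and equally spaced
strikes, and we impose no smoothness on the risk neutral measure. The loss can be
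severe: under Laplace errors no estimator based on the efficient quotes alone is
consistent. It can nevertheless be repaired. For smooth bounded payoffs we construct
one confidence interval which is valid for all error laws. If the law is log-concave
or has a monotone density, the midpoint of the interval attains, up to logarithmic
factors, the minimax risk of a statistician who knows the law. For ask prices, whose
errors are non negative, no shape restriction is needed to obtain the minimax rate
over a class. For instance, over the errors with $P(0\le\eps\le t)\ge t^\alpha$ for
$t\le1$, the rate with $2n$ quotes is
\begin{equation}\label{rates}
\begin{cases}
n^{-2/(1+\alpha)}&\text{if }0<\alpha\le1/3,\\
n^{-5/(4\alpha+2)}&\text{if }1/3\le\alpha\le2,\\
n^{-1/2}&\text{if }\alpha\ge2,
\end{cases}
\end{equation}
up to logarithmic factors. The procedure does not use $\alpha$.

The correction rests on a simple observation. Suppose that a local superhedge locates
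the CALL function to within $\delta$, up to a constant. Weight each residual $r$ by
$e^{-\tau r/\delta}$. The weights concentrate on the cheapest quotes, which are the
informative ones, and their expectation is the product of two factors. One is the
Laplace transform of the errors. It is unknown, but it is the same at all strikes and
cancels in a ratio. The other is an analytic function of $\tau$, whose derivative at
$0$ is the error of the superhedge. We recover this derivative by extrapolation. Thus
the analogue of Heckman's correction term never has to be estimated.

The closest results belong to the theory of boundary estimation, where the
superhedging price is known as the convex hull or DEA estimator \cite{GMPS}.
Korostelev and Tsybakov \cite{KT} and Gayraud \cite{Ga} showed that the integral of a
boundary can be estimated faster than the boundary itself, by correcting a pilot
estimate with a second sample. We borrow this two stage plan. Baldin and Rei\ss\
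\cite{BR} correct the volume of a convex hull by counting its vertices, and obtain
the rate $n^{-5/6}$ in the plane. Rei\ss\ and Selk \cite{RS} treat linear
functionals of H\"older and monotone boundaries, with errors such that
$P(\eps\le t)=\lambda t+O(t^2)$. These corrections rely on a density which jumps at
the boundary, the case $\alpha=1$. Jirak, Meister and Rei\ss\ \cite{JMR} allow
an unknown $\alpha$, and Baraud, Birg\'e and Sart \cite{BBS} an unknown error density,
but their target is the curve, for which the rates are slower. Minimax rates for
option data have been studied by Lim and Zhang \cite{LZ} for basket quotes, in terms
of the standard deviation of the errors.

Adaptation to an unknown error law is classical when the Fisher information is finite
\cite{St,Bi}. Without that assumption it has recently been achieved for a location
parameter by Kao, Xu and Zhang \cite{KXZ}, Compton and Valiant \cite{CV} and Wang and
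Gao \cite{WG}, and studied for linear regression by Compton and Schramm \cite{CS}.
These problems have no unknown curve, whose estimation error is our main obstacle. We
know of no earlier result of this kind for a functional of a non parametric regression
function. Among our tools, the pilot is related to the sign test bands of D\"umbgen
\cite{Du}, and removing a bias by extrapolation is familiar from Cook and Stefanski
\cite{CoSt}. Our comparison between Hellinger distance and quantiles is a cruder, non
symmetric relative of \cite[Proposition 1]{WG}.

The results have limits. The errors must have the same law at all strikes. We claim no
optimality at an individual law outside the two families named above, for instance at
one with two heavy tails. Finally, we have not optimized constants or logarithms, and
our constants call for tens of thousands of strikes. The paper determines the
attainable accuracy; it does not offer a finished procedure for present option chains.

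Section \ref{sec option} describes the model, the selection effect and a lower bound.
Section \ref{sec estimate} constructs the estimator and states the main theorems.
Section \ref{sec appl} applies them to specific error laws. The proofs are collected
in the Appendix.

\section{Option Pricing}\label{sec option}

Let $\F$ be the set of convex, non increasing, $1$-Lipschitz functions
$F:[0,1]\to[0,1]$. After a choice of units, any arbitrage free CALL function is of
this kind. Throughout the paper we make the following

\begin{assumption}\label{ass}
The quotes are $q(k)=F(k)+\eps_k$ for $k=1/(2n),2/(2n),\ldots,1$, where $F\in\F$ and
the errors $\eps_k$ are i.i.d.\ with law $\mu$.
\end{assumption}

Let $\Psi$ be the set of measurable functions $\psi$ with $|\psi|\le1$ which vanish
outside $[1/4,3/4]$. The derivative with payoff $g(x)=\int\psi(k)(x-k)^+dk$ has price
\[
\pi_\psi(F)=\int\psi(k)F(k)\,dk\in[-1/2,1/2].
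\]
The payoff is bounded exactly when $\psi$ belongs to
$\Psi_0=\{\psi\in\Psi:\int\psi=0\}$. In that case $\pi_\psi(F)$ is the integral of $g$
with respect to the measure $F''$ implicit in $F$, and it is identified however the
errors are centered. Up to scale, $\Psi_0$ contains smoothed digital options, spreads
and butterflies, while $\Psi$ also contains the spline smoothed CALL payoffs of
\cite{C} with a fixed bandwidth. We call $\psi$ \emph{regular} if it is continuous and
not identically $0$.

The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from
line to line. Constants with a subscript $\psi$ depend on $\psi$ only.

Denote by $q^0$ the greatest convex, non increasing function lying below all quotes.
For positive quotes this is the superhedging price of \cite{C}. The quote $q(k)$ is
efficient if $q(k)=q^0(k)$. Our first result measures the selection effect.

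\begin{proposition}\label{prop selection}
Let $\psi\in\Psi_0$ be regular and $n\ge n_\psi$.
\begin{enumerate}[(i)]
\item Let $\mu$ have no atoms and let $Q$ be its quantile function. Every estimator
$\tilde\pi$ which depends only on the efficient quotes and their strikes satisfies
\[
\sup_{F\in\F}\big(E(\tilde\pi-\pi_\psi(F))^2\big)^{1/2}
\ge c_\psi\min\{1,Q(2/n)-Q(1/n)\}.
\]
\item If $\mu$ is uniform on an interval of length $1$, there is $F\in\F$ such that
$E\int\psi q^0-\pi_\psi(F)\ge c_\psi n^{-2/3}$.
\end{enumerate}
\end{proposition}

The benchmark for unrestricted estimators, over a set $\M$ of error laws, is
\[
\Risk_n(\psi,\M)=\inf_{\tilde\pi}\ \sup_{F\in\F,\ \mu\in\M}
\big(E(\tilde\pi-\pi_\psi(F))^2\big)^{1/2}.
\]
The choice $\M=\{\mu\}$ corresponds to a known law. All our bounds are values of a
single functional. For a non decreasing $\phi:(0,1]\to[0,1]$ let
\begin{equation}\label{rho}
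\rho_n(\phi)=\sup\big\{(w^3t)^{1/2}:\ 0<w^2\le t\le w\le1,\ \ nw\,\phi(t)\le1\big\}.
\end{equation}
A pair $(w,t)$ meeting these constraints is \emph{admissible} for $\phi$. The pair
$(1/n,1/n)$ always is, so $n^{-2}\le\rho_n(\phi)\le1$. Moreover, for $K\ge1$,
\begin{equation}\label{compare}
\phi\le K(\chi+1/n)\quad\text{implies}\quad\rho_n(\chi)\le4K^2\rho_n(\phi).
\end{equation}
Indeed, if $(w,t)$ is admissible for $\chi$ and $w'=w/(2K)$, then $(w',\min\{t,w'\})$ is
admissible for $\phi$.

To interpret \eqref{rho}, think of $\phi(t)$ as the information that one quote carries
about a price change of size $t$. A change of this size over a window of width $w$
cannot be reliably detected if $nw\phi(t)\le1$. Convexity leaves room for about $w/t$
such windows, each worth $wt$, and their total has a standard deviation of order
$(w^3t)^{1/2}$. To make this precise, let $\mu_s$ be the translate of $\mu$ by $s$ and put
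\[
H_\mu(t)=\sup_{|s|\le t}\Big(1-\int\sqrt{d\mu\,d\mu_s}\Big).
\]

\begin{theorem}\label{th lower}
Let $\psi\in\Psi$ be regular and $n\ge n_\psi$. For every law $\mu$,
\[
\Risk_n(\psi,\{\mu\})\ge c_\psi\,\rho_n(H_\mu).
\]
\end{theorem}

\section{Estimating the CALL function}\label{sec estimate}

Put $\ell=\lceil24\log n\rceil$ and $M=\lceil\log_2n\rceil$. From now on $n\ge n_0$, a
sufficiently large absolute constant. We use the \emph{odd} strikes $(2i-1)/(2n)$ to
build pilot estimates and the \emph{even} strikes $k_i=i/n$ to correct them. Write
$\eps_i$ for the error at $k_i$ and $S=\{i:1/5\le k_i\le4/5\}$, so that $|S|\ge n/2$.

A \emph{level} is a pair $(\sigma,\delta)$. The sign $\sigma=\pm1$ indicates whether we
rely on the highest or on the lowest quotes. The tolerance $\delta\in[n^{-2},n]$ is an
integer power of $2$.

The following quantities enter the analysis but not the estimator. The edges of $\mu$ are
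\[
e_-=\sup\{x:P(\eps<x)\le n^{-6}\},\qquad e_+=\inf\{x:P(\eps>x)\le n^{-6}\},
\]
and the masses near them are $G_-(s)=P(\eps\le e_-+s)$ and $G_+(s)=P(\eps\ge e_+-s)$.
For a non decreasing function $G$, and for the law $\mu$, define
\[
J[G](t)=\sup_{s\ge t}\,(t/s)^2G(s),\qquad J_\mu=J[\max\{G_-,G_+\}].
\]
Since $J[G](t)=\sup_{s>0}\min\{1,t/s\}^2G(s)$, this function is non decreasing and
$J[G](t)/t^2$ is non increasing. In particular it is continuous.

\subsection{Local Superhedging}

Fix $\sigma$ and an integer $m$ with $8\ell\le m\le n/15$. Each block
$I_b=((b-1)m/n,\,bm/n]$ in $(0,1]$ contains $m$ odd and $m$ even strikes. Let
\[
(j,j')=(1,2\ell)\ \text{ if }\sigma=-1,\qquad
(j,j')=(m-2\ell+1,m)\ \text{ if }\sigma=+1.
\]
If $I_b$ meets $[1/5,4/5]$, then $I_{b\pm2}\subset(0,1]$. For such $b$, minimize $d\ge0$
over the pairs $(L,d)$, with $L$ affine, such that
\begin{enumerate}[(a)]
\item in each of $I_{b-2}$ and $I_{b+2}$, at least $j'$ odd quotes lie on or below $L$;
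\item in $I_b$, fewer than $j$ odd quotes lie strictly below $L-d$.
\end{enumerate}
The feasible set is a finite union of polyhedra, so a solution $(L_b,d_b)$ exists. Here
and below, ties are broken by a fixed rule. When $\sigma=-1$, condition (a) says that
the options in $I_b$ can be superhedged at cost at most $L$ even after $2\ell-1$ quotes
have been withdrawn on each side.

Given a level $(\sigma,\delta)$, choose the $m$ which maximizes the number of indices
$i\in S$ whose strike lies in a block with $2d_b\le\delta$. Let $A(\sigma,\delta)$ be
the set of these indices, and write $L_i=L_b(k_i)$ for $k_i\in I_b$. Finally set
\[
w(\sigma,\delta)=\frac1n\Big\lceil\frac{8\ell}{G_\sigma(\delta/4)}\Big\rceil .
\]

\begin{lemma}\label{lemma pilot}
(i) With probability at least $1-Cn^{-6}$, for each level there is a number $c$ such that
\begin{equation}\label{band}
u_i:=L_i-F(k_i)-c\in[0,\delta]\qquad\text{for all }i\in A(\sigma,\delta).
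\end{equation}
(ii) With probability at least $1-4n^{-5}-Cn^{-6}$, all errors lie in $[e_-,e_+]$ and
every level with $w=w(\sigma,\delta)\le1/15$ satisfies
\[
|S\setminus A(\sigma,\delta)|\le25nw^2/\delta,\qquad\text{and}\qquad
A(\sigma,\delta)=S\ \text{ if }\delta\ge5w.
\]
\end{lemma}

\subsection{The Selection Correction}

Consider the nodes $\tau_s=(1-\cos(s\pi/M))/4\in[0,1/2]$, for $s=0,\ldots,M$. Let
$\gamma_s$ be the weights such that $p'(0)=\sum_s\gamma_sp(\tau_s)$ for all polynomials
$p$ of degree at most $M$.

Let $A\subset S$ have $N\ge1$ elements, and let numbers $L_i$, $i\in A$, a sign $\sigma$
and a tolerance $\delta$ be given. Form the residuals $r_i=q(k_i)-L_i$. For weights
$a=(a_i)_{i\in A}$ define, with sums and maxima over $A$,
\begin{gather}
R(\tau)=\frac{\sum_ia_ie^{\sigma\tau r_i/\delta}}{N^{-1}\sum_ie^{\sigma\tau r_i/\delta}},
\qquad
V(a)=\sum_ia_iL_i+\sigma\delta\sum_{s=0}^M\gamma_sR(\tau_s),\label{V}\\
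p_\sigma=\frac1N\,\#\big\{i\in A:\sigma r_i\ge\max_{i'}\sigma r_{i'}-2\delta\big\},\notag\\
D(a)=80M^2\delta\Big(\|a\|_2\sqrt{\ell/p_\sigma}+\|a\|_\infty\,\ell/p_\sigma\Big).\notag
\end{gather}
Thus $V(a)$ is the pilot value of the portfolio $a$ plus a correction. The correction
uses all residuals in $A$, whether or not the quotes are efficient. For symmetric
errors we also need
\begin{gather*}
T(\tau)=\frac12\log\frac{\sum_ie^{\tau r_i/\delta}}{\sum_ie^{-\tau r_i/\delta}},\qquad
V_0=\frac1N\sum_iL_i+\delta\sum_{s=0}^M\gamma_sT(\tau_s),\\
z=\Big(\frac{\ell}{N\min\{p_-,p_+\}}\Big)^{1/2}.
\end{gather*}

\begin{lemma}\label{lemma correction}
Let $A$, $(L_i)$ and $a$ be deterministic. Suppose that $u_i=L_i-F(k_i)-c\in[0,\delta]$
on $A$ for some number $c$. Each of the following holds with probability at least
$1-CMe^{-\ell}$.
\begin{enumerate}[(i)]
\item If $\sum_ia_i=0$ then, whatever $\mu$,
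$\big|V(a)-\sum_ia_iF(k_i)\big|\le D(a)$.
\item If $\mu$ is symmetric about $0$, then either $z>1/20$ or
$\big|V_0-N^{-1}\sum_iF(k_i)\big|\le100M^2\delta z$.
\end{enumerate}
\end{lemma}

Near a kink of $F$ the pilot is accurate only at a coarse tolerance, so several levels
must be combined. We first replace $\psi$ by a portfolio of quoted options. Let
$a_i=\int\psi(k)(1-n|k-k_i|)^+dk$. Then $a$ vanishes outside $S$, $|a_i|\le1/n$ and
$\sum_ia_i=\int\psi$. The sum $\sum_ia_iF(k_i)$ is the integral of $\psi$ against the
linear interpolant of $F$. On an interval of length $1/n$ over which the slope of $F$
increases by $\kappa$, the area between $F$ and its chord is at most $\kappa/(8n^2)$. Hence
\begin{equation}\label{discrete}
\Big|\sum_ia_iF(k_i)-\pi_\psi(F)\Big|\le n^{-2}.
\end{equation}

A \emph{scheme} is a sequence of levels $(\sigma_h,\delta_h)$, $h=1,2,\ldots$, with
strictly increasing tolerances. There are at most $3^{3\log_2n+1}\le3n^5$ schemes. Write
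\[
A_h=A(\sigma_h,\delta_h),\qquad A_0=\bigcap_{h\ge1}A_h,\qquad
B_h=A_h\setminus(A_1\cup\ldots\cup A_{h-1}).
\]
The scheme is \emph{feasible} if $\bigcup_hA_h=S$ and $|A_0|\ge n/4$. In that case let
\[
a^h=a\set{B_h}-\Big(\sum_{i\in B_h}a_i\Big)\frac{\set{A_0}}{|A_0|}.
\]
These weights vanish outside $A_h$, add up to $0$, and satisfy
\begin{equation}\label{split}
\sum_ha^h=a-\Big(\int\psi\Big)\frac{\set{A_0}}{|A_0|},\qquad
\|a^h\|_2\le\frac{3\sqrt{|B_h|}}n,\qquad\|a^h\|_\infty\le\frac5n.
\end{equation}

Let $V_h$ and $D_h$ be $V(a^h)$ and $D(a^h)$, computed on $A_h$ with the pilot of level
$h$. If $\psi\in\Psi_0$, each feasible scheme gives the interval with center
$\sum_hV_h$ and radius $n^{-2}+\sum_hD_h$.

If $\psi\in\Psi\setminus\Psi_0$, compute in addition $V_0$ and $z$ on $A_0$, with the
pilot and tolerance of the first level. Discard the scheme if $z>1/20$. Otherwise add
$V_0\int\psi$ to the center and $100M^2\delta_1z$ to the radius.

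Our confidence interval $\I_\psi$ is the intersection of all these intervals with
$[-1/2,1/2]$, or $\{0\}$ if the intersection is empty. Our estimator $\hat\pi_\psi$ is
its midpoint. Neither depends on $\mu$ or on any property of $F$.

\subsection{Properties of the Estimator}

\begin{theorem}\label{th upper}
Let $n\ge n_0$ and $F\in\F$. Suppose either that $\psi\in\Psi_0$ and $\mu$ is arbitrary,
or that $\psi\in\Psi$ and $\mu$ is symmetric about $0$. With probability at least
$1-5n^{-5}$,
\[
\pi_\psi(F)\in\I_\psi\qquad\text{and}\qquad
\operatorname{length}(\I_\psi)\le C(\log n)^5\rho_n(J_\mu).
\]
Consequently $\big(E(\hat\pi_\psi-\pi_\psi(F))^2\big)^{1/2}\le C(\log n)^5\rho_n(J_\mu)$.
\end{theorem}

The upper and the lower bound have the same form, with $J_\mu$ in place of $H_\mu$. The
next theorem gives two settings in which they match. Call $\mu$ \emph{monotone} if
$\mu$, or its mirror image, is carried by a half line $[x_0,\infty)$ on which its
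distribution function is concave. An atom at $x_0$ is allowed. For a distribution
function $G$ on $[0,\infty)$, let $\M(G)$ be the set of all laws on $[0,\infty)$ with
$\mu([0,t])\ge G(t)$ for every $t\ge0$.

\begin{theorem}\label{th optimal}
Let $\psi\in\Psi_0$ be regular and $n\ge n_\psi$.
\begin{enumerate}[(i)]
\item If $\mu$ has a log-concave density or is monotone, then
\[
c_\psi\rho_n(H_\mu)\le\Risk_n(\psi,\{\mu\})
\le\sup_{F\in\F}\big(E(\hat\pi_\psi-\pi_\psi(F))^2\big)^{1/2}
\le C(\log n)^{11}\rho_n(H_\mu).
\]
For monotone laws the exponent $11$ may be replaced by $5$. If $\mu$ is log-concave and
symmetric about $0$, the inequalities hold for every regular $\psi\in\Psi$.
\item For every distribution function $G$ on $[0,\infty)$,
\[
c_\psi(\log n)^{-2}\rho_n(J[G])\le\Risk_n(\psi,\M(G))\le C(\log n)^5\rho_n(J[G]).
\]
The upper bound is attained by $\hat\pi_\psi$, which does not depend on $G$.
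\end{enumerate}
\end{theorem}

The intervals can be merged into one arbitrage free CALL function, and so into one
risk neutral measure. For $n^2+1$ equally spaced points $y$ from $1/4$ to $3/4$, consider
\[
\psi_y=\set{[1/4,y]}-2(y-1/4)\set{[1/4,3/4]}\in\Psi_0.
\]
Let $\hat F$ be any element of $\F$ with $\pi_{\psi_y}(\hat F)\in\I_{\psi_y}$ for all
these $y$, and $\hat F=0$ if there is none.

\begin{corollary}\label{cor}
For $n\ge n_0$, $F\in\F$ and every law $\mu$, with probability at least $1-6n^{-3}$,
\[
|\pi_\psi(\hat F)-\pi_\psi(F)|\le C(\log n)^5\rho_n(J_\mu)\operatorname{TV}(\psi)
\]
simultaneously for all $\psi\in\Psi_0$ of finite total variation $\operatorname{TV}(\psi)$.
\end{corollary}

\section{Applications: Some Error Laws}\label{sec appl}

\subsection{Ask Prices}
Let $G(t)=\min\{1,t^\alpha\}$, so that $J[G](t)=t^{\min\{\alpha,2\}}$ on $(0,1]$. Take
$\alpha\le2$. For given $t$, the best choice in \eqref{rho} is
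$w=\min\{\sqrt t,1/(nt^\alpha)\}$. Then $w^3t$ equals $t^{5/2}$ up to
$t_n=n^{-2/(2\alpha+1)}$, and $n^{-3}t^{1-3\alpha}$ from $t_n$ up to the largest
admissible value, $n^{-1/(1+\alpha)}$. Theorem \ref{th optimal}(ii) therefore gives
\eqref{rates}.

For $\alpha>1/3$ the rate is $t_n^{5/4}$, and the least favourable CALL functions are
curved over a whole interval. For $\alpha<1/3$ they have their curvature concentrated
near a single strike, as when the risk neutral measure is close to having an atom.

\subsection{Centered Errors}
The table compares Proposition \ref{prop selection} with Theorem \ref{th optimal}(i),
for regular $\psi\in\Psi_0$ and a fixed law. The last column ignores logarithmic factors.

\begin{center}
\medskip
\begin{tabular}{l|l|l}
\hline\hline
Law & Lower bound on the error of $\int\psi q^0$ & Error of $\hat\pi_\psi$ (optimal)\\\hline
Uniform on $[-1/2,1/2]$ & $n^{-2/3}$ & $n^{-5/6}$\\
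Normal & $(\log n)^{-1/2}$ & $n^{-1/2}$\\
Laplace & $1$ & $n^{-1/2}$\\\hline
\end{tabular}
\medskip
\end{center}

In the last two rows the lower bound holds for every estimator that uses only the
efficient quotes. In the first row the linear estimator $\sum_ia_iq(k_i)$ has error of
order $n^{-1/2}$, so the correction improves on both averaging and superhedging.

\subsection{A word on unbounded payoffs}
When $\int\psi\ne0$, symmetry cannot be replaced by a zero mean. Compare $F=0$ and
errors uniform on $[-1,1]$ with the constant function $F=1/(3\sqrt n)$ and errors such
that each quote has density $(1+x/\sqrt n)/2$ on $[-1,1]$. Both error laws are centered
and log-concave, and both have $\rho_n(J_\mu)\le Cn^{-5/6}$. The squared Hellinger
distance between the two models is $O(1/n)$ per quote, so they cannot be told apart
reliably. Every estimator thus has an error of order $n^{-1/2}$ in one of them.

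\appendix

\section*{Mathematical Appendix}

\section*{Results from section \ref{sec option}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop selection}}]
Fix a non degenerate compact interval $I$ on which $\psi>0$.

(\textit i) Let $\eta=\min\{1,Q(2/n)-Q(1/n)\}>0$ and $\Lambda(k)=3/4-k/2$. Put
$F_0(k)=\Lambda(k)+\eta(k-1/2)^2/4$, and obtain $F_1$ by replacing $F_0$ with its chord
on $I$. Both functions belong to $\F$ and lie between $\Lambda$ and $\Lambda+\eta/16$.
Their prices differ by at least $c_\psi\eta$.

Consider the event that each of $[0,1/4)$ and $(3/4,1]$ contains an error not larger
than $Q(1/n)$, while all errors in $[1/4,3/4]$ exceed $Q(2/n)$. Its probability is at
least $(1-e^{-1/3})^2(1-2/n)^{n+1}$, which is bounded away from $0$. On this event,
under both $F_0$ and $F_1$, the quotes in $[1/4,3/4]$ lie strictly above a segment
joining two outer quotes. They are therefore inefficient and do not affect $q^0$. The
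outer quotes are the same under $F_0$ and $F_1$. Hence $\tilde\pi$ takes the same value
in the two cases, and the claim follows.

(\textit{ii}) As $\int\psi=0$ we may take $\mu$ uniform on $[0,1]$. Choose $F\in\F$ with
$F''=\set I$. Then $q^0\ge F$. Let $k$ lie in the middle half of $I$ and put
$w=n^{-1/3}/2$. Replacing $F$ by its chord on $[k-w,k+w]$ raises it by $w^2/2$ at $k$,
and by no more elsewhere. The new function belongs to $\F$, and it lies below all quotes
with probability at least $1-(4nw+1)w^2/2\ge1/2$. So $E(q^0-F)(k)\ge w^2/4$.

If $\psi(k)<0$, then $F$ is affine on $[k-c_\psi,k+c_\psi]$. By convexity,
$(q^0-F)(k)$ is at most the larger of the minimal errors on the two halves of this
interval. Its expectation is thus at most $C_\psi/n$. Integrating against $\psi$ gives
the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th lower}}]
We use a product prior, as in \cite[Theorem 2.6]{RS}. Choose $\eta\in(0,1/6]$ and an
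interval of length $3\eta$ on which $|\psi|\ge\eta$; there $\psi$ has constant sign. Let
$n\ge1/\eta$ and let $(w,t)$ be admissible for $H_\mu$. We may assume $w\ge1/n$, since
otherwise the pair $(1/n,1/n)$ gives a larger value in \eqref{rho}.

Put $v=\lceil2\eta nw\rceil/(2n)\in[\eta w,w]$ and $N=\lceil\eta w/t\rceil$. Since
$wv\le t$, we have $Nv\le\eta+v\le2\eta+1/(2n)$. So the chosen interval contains $N$
adjacent cells of length $v$ whose end points are strikes. Let $F_0(1)=F_0'(1)=0$, with
$F_0''=\kappa:=t/(2w^2)$ on the cells and $F_0''=0$ elsewhere. As
$\kappa Nv\le(\eta+t/w)/2\le1$, we have $F_0\in\F$.

For $\theta\in\{0,1\}^N$, obtain $F_\theta\in\F$ by replacing $F_0$ with its chord on the
cells with $\theta_j=1$. Each replacement raises the function by at most
$\kappa v^2/8\le t$. It changes the price by an amount $\Delta_j$ with
$|\Delta_j|\ge\eta\kappa v^3/12\ge\eta^4wt/24$. It affects fewer than $2\eta nw$ quotes.
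The two joint densities $f_0,f_1$ of these quotes therefore satisfy
$\int\sqrt{f_0f_1}\ge1-2\eta nwH_\mu(t)\ge1/2$.

Under the uniform prior the $\theta_j$ are independent given the data. By the
Cauchy--Schwarz inequality,
\[
E\operatorname{Var}(\theta_j\mid\text{data})=\frac12\int\frac{f_0f_1}{f_0+f_1}
\ge\frac14\Big(\int\sqrt{f_0f_1}\Big)^2\ge\frac1{16}.
\]
The Bayes risk for squared error is thus at least $\sum_j\Delta_j^2/16\ge c_\psi^2w^3t$.
\end{proof}

\section*{Results from section \ref{sec estimate}}

We use two Chernoff bounds for a binomial variable $X$. If $EX\le\ell$, then
$P(X\ge2\ell)\le e^{-\ell/3}\le n^{-8}$. If $EX\ge8\ell$, then $P(X\le EX/2)\le e^{-\ell}$.

\begin{proof}[\textbf{Proof of Lemma \ref{lemma pilot}}]
Write $\eps_{(1)}\le\ldots\le\eps_{(m)}$ for the ordered errors at the odd strikes of a block.

(\textit i) Fix $\sigma$ and $m$, and choose $c$ with
$P(\sigma\eps>\sigma c)\le\ell/m\le P(\sigma\eps\ge\sigma c)$. Except with probability
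$e^{-\ell}+n^{-8}$, a given block has at least one error with $\sigma\eps\ge\sigma c$ and
fewer than $2\ell$ errors with $\sigma\eps>\sigma c$. For either sign this means
\[
\eps_{(j)}\le c\le\eps_{(j')}.
\]
With probability $1-Cn^{-6}$ this holds for all $\sigma$, all $m$ and all blocks.

Consider the concave function $v=L_b-F-c$. In $I_{b\pm2}$, at least $j'$ quotes lie on
or below $L_b$ and fewer than $j'$ errors are below $c$. So there are strikes
$y_\pm\in I_{b\pm2}$ with $F+c\le q\le L_b$, that is $v(y_\pm)\ge0$. It follows that
$v\ge0$ on $I_b$.

In $I_b$, at least $j$ errors do not exceed $c$ and fewer than $j$ quotes are below
$L_b-d_b$. So there is $y_0\in I_b$ with $v(y_0)\le d_b$. If $x\in I_b$ and $x\le y_0$,
then $y_0=\lambda x+(1-\lambda)y_+$ with $\lambda\ge1/2$. Hence
$d_b\ge v(y_0)\ge v(x)/2$. For $x\ge y_0$ use $y_-$ instead. Thus $0\le v\le2d_b$ on
$I_b$, which gives \eqref{band}.

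(\textit{ii}) All $2n$ errors lie in $[e_-,e_+]$ except with probability $4n^{-5}$. Fix a
level with $w\le1/15$ and take $m=nw$, which is an allowed block size. In each block, the
number of odd errors with $\sigma\eps\ge\sigma e_\sigma-\delta/4$ has mean at least
$8\ell$. Except with probability $Cn^{-6}$ it is at least $2\ell$, for all such levels
and all blocks. There is then a number $\bar c$, common to the blocks, with
\[
\bar c-\delta/4\le\eps_{(j)}\le\eps_{(j')}\le\bar c .
\]

Let $\Lambda$ be the chord of $F$ over $I_{b-2}\cup\ldots\cup I_{b+2}$, and let $\kappa_b$
be the increase of the slope of $F$ in the interior of this interval. Then
$0\le\Lambda-F\le5w\kappa_b/4$ there. The pair $L=\Lambda+\bar c$,
$d=\delta/4+5w\kappa_b/4$ satisfies (a) and (b). Therefore $2d_b\le\delta$ whenever
$\kappa_b\le\delta/(5w)$.

Since $\kappa_b\le1$ and $\sum_b\kappa_b\le5$, this fails for at most $25w/\delta$ blocks,
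and for none if $\delta\ge5w$. Each block has $nw$ even strikes. The block size which
defines $A(\sigma,\delta)$ does at least as well as $m=nw$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma correction}}]
We begin with two tools.

\emph{Extrapolation.} The weight $\gamma_s$ is the derivative at $0$ of the $s$-th
Lagrange polynomial of the nodes, so it has sign $(-1)^{s+1}$. Let $T_M$ be the Chebyshev
polynomial of degree $M$. Then $T_M(1-4\tau)$ equals $(-1)^s$ at $\tau_s$ and has
derivative $-4M^2$ at $0$. Hence $\sum_s|\gamma_s|=4M^2$.

Let $f$ be analytic and bounded by $B$ on the closed unit disc. By Cauchy's estimates,
$f$ differs from its Taylor polynomial of degree $M$ by at most $B2^{-M}\le B/n$ on
$[0,1/2]$. So, for any numbers $x_s$,
\begin{equation}\label{extrap}
\Big|f'(0)-\sum_s\gamma_sx_s\Big|\le4M^2\Big(\max_s|x_s-f(\tau_s)|+B/n\Big).
\end{equation}
As the formula is exact for polynomials of degree $M$, \eqref{extrap} remains true if a
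linear function is added to $f$.

\emph{Concentration.} Fix $\tau\in[0,1/2]$ and put
\[
Y_i=\exp\Big(\frac\tau\delta\big(\sigma\eps_i-\max_{i'}\sigma\eps_{i'}\big)\Big)\in(0,1],
\qquad\bar Y=\frac1N\sum_iY_i .
\]
Given the unordered values of the errors in $A$, the vector $(Y_i)$ is a uniform random
permutation of fixed numbers. Such a vector is negatively associated \cite{JP}. In
particular, $E\prod_if_i(Y_i)\le\prod_iEf_i(Y_i)$ for non negative functions $f_i$ which
are all non decreasing or all non increasing. Bernstein's inequality therefore applies to
$\sum_ib_i(Y_i-\bar Y)$ when $b\ge0$, as if the terms were independent. Each $Y_i$ has
conditional variance at most $\bar Y$. Splitting a general deterministic $b$ into its
positive and negative parts, we get, with probability at least $1-4e^{-\ell}$,
\begin{equation}\label{bern}
\Big|\sum_ib_i(Y_i-\bar Y)\Big|\le2\|b\|_2\sqrt{\ell\bar Y}+\tfrac23\|b\|_\infty\ell .
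\end{equation}
We have $r_i=\eps_i-c-u_i$ with $u_i\in[0,\delta]$. An index counted in $p_\sigma$ thus
has $\sigma\eps_i\ge\max_{i'}\sigma\eps_{i'}-3\delta$, whence
\begin{equation}\label{Ybar}
\bar Y\ge e^{-3/2}p_\sigma .
\end{equation}
Finally, let $y_i$ be proportional to $e^{-\sigma\tau u_i/\delta}$ and normalized so that
$1\le y_i\le\sqrt e$. Then $e^{\sigma\tau r_i/\delta}$ is proportional to $y_iY_i$.

(\textit i) Define
\[
f(\zeta)=\frac{\sum_ia_ie^{-\sigma\zeta u_i/\delta}}{N^{-1}\sum_ie^{-\sigma\zeta u_i/\delta}}.
\]
For $|\zeta|\le1$ each exponential has modulus at most $e$ and real part at least
$e^{-1}\cos1$. So $f$ is analytic on the closed unit disc, and
$|f|\le14\|a\|_1\le14n\|a\|_\infty$ there. Because $\sum_ia_i=0$, we have
$\sigma\delta f'(0)=-\sum_ia_iu_i$ and
\[
\sum_ia_iF(k_i)=\sum_ia_iL_i+\sigma\delta f'(0).
\]

Put $b_i=(a_i-f(\tau)/N)y_i$. These numbers are deterministic and add up to $0$. Hence
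\[
R(\tau)-f(\tau)=\frac{\sum_ib_iY_i}{N^{-1}\sum_iy_iY_i}
=\frac{\sum_ib_i(Y_i-\bar Y)}{N^{-1}\sum_iy_iY_i},
\]
and the denominator is at least $\bar Y$. Since $|f(\tau)|\le\sqrt e\,\|a\|_1$, the
$2$-norm and the supremum norm of $b$ are at most $\sqrt e\,(1+\sqrt e)<4.4$ times those
of $a$. By \eqref{bern} and \eqref{Ybar},
\[
|R(\tau)-f(\tau)|\le19\|a\|_2\sqrt{\ell/p_\sigma}+14\|a\|_\infty\,\ell/p_\sigma .
\]
Take a union bound over the $M+1$ nodes and apply \eqref{extrap}. As
$\ell/p_\sigma\ge14$, the term $B/n=14\|a\|_\infty$ is absorbed and we obtain the bound $D(a)$.

(\textit{ii}) Now let
\[
f(\zeta)=-\frac{c\zeta}\delta+\frac12\log\Big(\frac1N\sum_ie^{-\zeta u_i/\delta}\Big)
-\frac12\log\Big(\frac1N\sum_ie^{\zeta u_i/\delta}\Big).
\]
On the unit disc the two averages have modulus in $[e^{-1}\cos1,e]$ and argument in
$[-1,1]$. So $f$ is a linear function plus an analytic function bounded by $2$. Moreover,
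$N^{-1}\sum_iF(k_i)=N^{-1}\sum_iL_i+\delta f'(0)$. Direct substitution gives
\[
T(\tau)-f(\tau)=\frac12\log\frac{1+\xi_+}{1+\xi_-}+\frac12\log\frac{1+\xi_0}{1-\xi_0},
\]
where, with $y_i$ and $Y_i$ formed with the sign $\sigma$,
\[
\xi_\sigma=\frac{\sum_iy_i(Y_i-\bar Y)}{\bar Y\sum_iy_i},\qquad
\xi_0=\frac{\sum_i\sinh(\tau\eps_i/\delta)}{\sum_i\cosh(\tau\eps_i/\delta)}.
\]
If $z\le1/20$, then \eqref{bern} and \eqref{Ybar} give $|\xi_\pm|\le8z$.

Given the $|\eps_i|$, the signs of the non zero errors are independent and uniform. By
Hoeffding's inequality, with probability at least $1-2e^{-\ell}$,
\[
\xi_0^2\le2\ell\,\frac{\max_i\cosh(\tau\eps_i/\delta)}{\sum_i\cosh(\tau\eps_i/\delta)}.
\]
Take the sign $\sigma$ for which $\max_i\sigma\eps_i=\max_i|\eps_i|$. The last ratio is
then at most $2/(N\bar Y)$, so $|\xi_0|\le5z$ by \eqref{Ybar}.

It follows that $|T(\tau)-f(\tau)|\le22z$ at all nodes, with the stated probability,
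unless $z>1/20$. Since $2/n\le z$, the claim follows from \eqref{extrap}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th upper}}]
\emph{Coverage.} Condition on the odd quotes, and suppose that \eqref{band} holds at all
levels. The sets $A_h$, the pilots and the weights $a^h$ are now deterministic, while the
even errors are still i.i.d. Apply Lemma \ref{lemma correction} to every level of every
feasible scheme and, when $\psi\notin\Psi_0$, to the set $A_0$. The total probability of
failure is at most $Cn^5M^2e^{-\ell}\le Cn^{-6}$. By \eqref{discrete} and \eqref{split},
all the intervals then contain $\pi_\psi(F)$. It remains to find one scheme whose
interval is short.

\emph{Choice of the levels.} Write $\rho=\rho_n(J_\mu)$ and $\omega(t)=1/(nJ_\mu(t))$.
The function $\omega$ is continuous, non increasing and at least $1/n$. So the equation
$t=\omega(t)^2$ has a unique solution $t_0\ge n^{-2}$.

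If $t_0>1$, the pair $(1,1)$ is admissible and $\rho=1$. If $t_0\le1$, the pair
$(\omega(t),\min\{t,\omega(t)\})$ is admissible for every $t\ge t_0$, so that
\begin{equation}\label{rho bound}
t_0^{5/4}\le\rho,\qquad\omega(t)^3\min\{t,\omega(t)\}\le\rho^2\quad\text{for }t\ge t_0.
\end{equation}
Put $K=576\ell$. We may assume that $K^2t_0\le c_0$, a small absolute constant. Otherwise
$\ell^5\rho$ is bounded away from $0$, and the length of $\I_\psi$ never exceeds $1$.

For $t\in[t_0,1]$, let $(\sigma(t),\delta(t))$ maximize $G_\sigma(\delta/4)/\delta^2$
over the levels with $\delta\ge t$. Break ties by a fixed order. As $t$ increases, the
chosen level either stays the same or moves to a strictly larger tolerance.

We have $J_\mu(t)>1/n$, so the supremum defining $J_\mu(t)$ may be restricted to
$t\le s\le\sqrt n$. For each such $s$ there is a tolerance in $[4s,8s)$. Therefore
\[
G_{\sigma(t)}(\delta(t)/4)\ge\frac1{64}\Big(\frac{\delta(t)}t\Big)^2J_\mu(t).
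\]
Consequently $w(t):=w(\sigma(t),\delta(t))$ satisfies
\begin{equation}\label{w bound}
w(t)\le K\omega(t)\big(t/\delta(t)\big)^2\le K\omega(t)\le K\sqrt{t_0}\le1/400 .
\end{equation}
On the event of Lemma \ref{lemma pilot}(ii), the set $A$ of this level satisfies
\begin{equation}\label{bad}
|S\setminus A|\le25nK^2\omega(t)^2/t,\qquad\text{and}\qquad A=S\ \text{ if }t\ge5K\omega(t).
\end{equation}

Let $t_1=200K^2t_0$ and $t_{h+1}=2t_h$, and stop at the first $h$ with
$t_h\ge5K\omega(t_h)$. All the $t_h$ are at most $\max\{t_1,10K\sqrt{t_0}\}\le1$, so there
are at most $C\ell$ of them. Take the levels $(\sigma(t_h),\delta(t_h))$. A repeated level
has $B_h=\varnothing$, contributes nothing, and is deleted; what remains is a scheme. By
\eqref{bad} the last set equals $S$, and
\[
|S\setminus A_0|\le\sum_h25nK^2t_0/t_h\le n/4 .
\]
So the scheme is feasible.

\emph{Length.} Fix one of its levels, with parameters $\sigma$, $\delta$ and $w$. Given
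the odd quotes, the number of $i\in A_h$ with $\sigma\eps_i\ge\sigma e_\sigma-\delta/4$ is
binomial, with mean $|A_h|G_\sigma(\delta/4)\ge2\ell/w\ge8\ell$. It exceeds half its mean
except with probability $e^{-\ell}$. When all errors lie in $[e_-,e_+]$ and \eqref{band}
holds, each of these indices is counted in $p_\sigma$. Hence
\begin{equation}\label{p bound}
p_\sigma\ge G_\sigma(\delta/4)/2\ge4\ell/(nw).
\end{equation}
From \eqref{split} and \eqref{w bound} we now get
\begin{align*}
D_h&\le CM^2\delta\Big(\sqrt{w|B_h|/n}+w\Big)\\
&\le CM^2\Big(t_h\sqrt{K\omega(t_h)|B_h|/n}+Kt_h\omega(t_h)\Big).
\end{align*}
For $h=1$ we use $|B_1|\le n$ and $K\omega(t_1)\le K\sqrt{t_0}\le1$. This gives
$D_1\le CM^2K^{5/2}t_0^{5/4}\le C\ell^{9/2}\rho$.

For $h>1$ write $t=t_{h-1}$ and $\omega=\omega(t)\ge\omega(t_h)$. Then $t<5K\omega$, and
$|B_h|\le25nK^2\omega^2/t$ by \eqref{bad}. Using \eqref{rho bound},
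\[
D_h\le CM^2\big(K^{3/2}\sqrt{t\omega^3}+Kt\omega\big)
\le CM^2K^2\sqrt{\omega^3\min\{t,\omega\}}\le C\ell^4\rho .
\]
Since $n^{-2}\le\rho$, the radius is at most $C\ell^5\rho$.

If $\mu$ is symmetric then $G_-=G_+$, and the proof of \eqref{p bound} applies to $A_0$
with both signs. Thus $z\le\sqrt{w(t_1)}\le1/20$, and the scheme is not discarded. The
additional radius is at most $100M^2\delta(t_1)\sqrt{w(t_1)}\le C\ell^{9/2}\rho$.

The exceptional events have total probability at most $4n^{-5}+Cn^{-6}\le5n^{-5}$. The
bound on the mean squared error follows because $|\hat\pi_\psi-\pi_\psi(F)|\le1$ always,
and $\rho^2\ge n^{-4}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th optimal}}]
(\textit i) By Theorems \ref{th lower} and \ref{th upper} and by \eqref{compare}, it is
enough to show that $H_\mu\le J_\mu$ for monotone laws and $H_\mu\le C(\log n)^3J_\mu$
for log-concave laws.

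Let $\mu$ be monotone, say on $[x_0,\infty)$. For $0<s\le t$, the total variation distance
between $\mu$ and $\mu_s$ is $\mu([x_0,x_0+s))$. As $e_-\ge x_0$, this is at most
$G_-(t)$. Hence $H_\mu(t)\le G_-(t)\le J_\mu(t)$.

Now let $\mu$ have a log-concave density $f$ and quantile function $Q$. The function
$U(u)=f(Q(u))$ is positive on $(0,1)$. It is concave, because $U'(u)=(\log f)'(Q(u))$ is
non increasing. Therefore
\[
|U'(u)|\le\frac{U(u)}{\min\{u,1-u\}},\qquad U(v)\ge\frac vu\,U(u)\quad\text{for }v\le u.
\]

Fix $0<s\le t$ and split $\int\big(\sqrt{f(x+s)}-\sqrt{f(x)}\big)^2dx$ into three parts.
The range $x<e_-+t$ contributes at most $2G_-(2t)\le8J_\mu(t)$. The range $x+s>e_+-t$
contributes at most $2G_+(2t)\le8J_\mu(t)$. By the Cauchy--Schwarz inequality the
remaining range, if not empty, contributes at most
\[
t^2\int_{e_-+t}^{e_+-t}\big((\sqrt f)'\big)^2
=\frac{t^2}4\int_{\{u:\ e_-+t\le Q(u)\le e_+-t\}}U'(u)^2\,du .
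\]
Take $u\le1/2$ in this set, and put $y=Q(u)-e_-\ge t$. Then $G_-(y)=u$ and
\[
y=\int_{n^{-6}}^u\frac{dv}{U(v)}\le6\log n\,\frac u{U(u)}.
\]
Consequently
\[
t^2U'(u)^2\le36(\log n)^2(t/y)^2\le36(\log n)^2J_\mu(t)/u .
\]
The integral over $n^{-6}\le u\le1/2$ is at most $C(\log n)^3J_\mu(t)$. The range
$u\ge1/2$ is handled in the same way with $G_+$.

(\textit{ii}) If $\mu\in\M(G)$, then $e_-\ge0$ and $G_-\ge G$. So $J_\mu\ge J[G]$, and the
upper bound follows from Theorem \ref{th upper}.

For the lower bound, let $\mu$ be the law of $ZW$, where $Z$ has distribution function $G$
and $W$ is independent of $Z$ with density $2\sin^2(\pi x)$ on $[0,1]$. As $0\le ZW\le Z$,
we have $\mu\in\M(G)$. The square root of the density of $W$ has a derivative with squared
$L^2$ norm $\pi^2$. By joint convexity of the squared Hellinger distance,
\[
H_\mu(t)\le5E\min\{1,t^2/Z^2\}\le5G(t)+5\sum_{j\ge0}4^{-j}G(2^{j+1}t).
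\]
Each term of the series is at most $4J[G](t)$, and the terms with $j\ge\log_2n$ add up to
at most $2n^{-2}$. Thus $H_\mu\le C\log n\,(J[G]+1/n)$. Conclude by \eqref{compare} and
Theorem \ref{th lower}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
With probability at least $1-6n^{-3}$, the conclusion of Theorem \ref{th upper} holds for
all the $\psi_y$ on the grid. Then $F$ itself meets the constraints, and so does $\hat F$.

For $y\in[1/4,3/4]$ put $W(y)=\int\psi_y(\hat F-F)$. On the grid,
$|W|\le C(\log n)^5\rho_n(J_\mu)$. The function $W$ is $2$-Lipschitz and
$\rho_n(J_\mu)\ge n^{-2}$, so a bound of the same form holds on the whole interval.
Moreover, $W$ vanishes at both end points, and $W'$ differs from $\hat F-F$ by a constant.
For $\psi\in\Psi_0$ of finite variation it follows that
\[
\pi_\psi(\hat F)-\pi_\psi(F)=\int\psi\,W'=-\int W\,d\psi ,
\]
which gives the claim.
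\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} Y. A\"it-Sahalia, J. Duarte (2003),
\textit{Nonparametric Option Pricing under Shape Restrictions},
J. Econometrics \textbf{116}, 9-47.

\bibitem{BR} N. Baldin, M. Rei\ss\ (2016),
\textit{Unbiased Estimation of the Volume of a Convex Body},
Stochastic Process. Appl. \textbf{126}, 3716-3732.

\bibitem{BBS} Y. Baraud, L. Birg\'e, M. Sart (2017),
\textit{A New Method for Estimation and Model Selection: $\rho$-Estimation},
Invent. Math. \textbf{207}, 425-517.

\bibitem{Bi} P. J. Bickel (1982),
\textit{On Adaptive Estimation}, Ann. Statist. \textbf{10}, 647-671.

\bibitem{BL} D. Breeden, R. Litzenberger (1978),
\textit{Prices of State-Contingent Claims Implicit in Option Prices},
J. Business \textbf{51}, 621-651.

\bibitem{C} G. Cassese (2015),
\textit{Non Parametric Estimates of Option Prices Using Superhedging}, arXiv:1502.03978.

\bibitem{CS} S. Compton, T. Schramm (2026),
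\textit{Algorithms for Adaptive and Heteroskedastic Linear Regression at the
Computational Threshold}, arXiv:2608.18402.

\bibitem{CV} S. Compton, G. Valiant (2025),
\textit{Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation},
arXiv:2502.05730.

\bibitem{CoSt} J. R. Cook, L. A. Stefanski (1994),
\textit{Simulation-Extrapolation Estimation in Parametric Measurement Error Models},
J. Amer. Statist. Assoc. \textbf{89}, 1314-1328.

\bibitem{Du} L. D\"umbgen (2007),
\textit{Confidence Bands for Convex Median Curves Using Sign-Tests},
IMS Lecture Notes Monogr. Ser. \textbf{55}, 85-100.

\bibitem{Ga} G. Gayraud (1997),
\textit{Estimation of Functionals of Density Support},
Math. Methods Statist. \textbf{6}, 26-46.

\bibitem{GMPS} I. Gijbels, E. Mammen, B. U. Park, L. Simar (1999),
\textit{On Estimation of Monotone and Concave Frontier Functions},
J. Amer. Statist. Assoc. \textbf{94}, 220-228.

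\bibitem{H} J. J. Heckman (1979),
\textit{Sample Selection Bias as a Specification Error},
Econometrica \textbf{47}, 153-161.

\bibitem{JMR} M. Jirak, A. Meister, M. Rei\ss\ (2014),
\textit{Adaptive Function Estimation in Nonparametric Regression with One-Sided Errors},
Ann. Statist. \textbf{42}, 1970-2002.

\bibitem{JP} K. Joag-Dev, F. Proschan (1983),
\textit{Negative Association of Random Variables with Applications},
Ann. Statist. \textbf{11}, 286-295.

\bibitem{KXZ} Y.-C. Kao, M. Xu, C.-H. Zhang (2024),
\textit{Choosing the $p$ in $L_p$ Loss: Adaptive Rates for Symmetric Mean Estimation},
Proceedings of the 37th Conference on Learning Theory.

\bibitem{KT} A. P. Korostelev, A. B. Tsybakov (1993),
\textit{Minimax Theory of Image Reconstruction}, Springer, New York.

\bibitem{LZ} T. Lim, Y. Zhang (2026),
\textit{Random Basket Quotes: Minimax Distributional Recovery and Price Estimation},
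arXiv:2611.41688.

\bibitem{RS} M. Rei\ss, L. Selk (2017),
\textit{Efficient Estimation of Functionals in Nonparametric Boundary Models},
Bernoulli \textbf{23}, 1022-1055; arXiv:1407.4229.

\bibitem{St} C. J. Stone (1975),
\textit{Adaptive Maximum Likelihood Estimators of a Location Parameter},
Ann. Statist. \textbf{3}, 267-284.

\bibitem{WG} Q. Wang, C. Gao (2026),
\textit{Instance-Optimal Adaptive Location Estimation via Multiscale Mid-Summaries},
arXiv:2609.20749.

\end{thebibliography}
\end{document}
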